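# Holding the Line: Minimum Cuts and the Long-Run Value of Campaign Games with Reciprocal Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the campaign game of McCarthy, Dahan, and White, two forces contest objectives on several axes, and control of one objective changes the odds of battles elsewhere. The number of states is exponential in the number of axes. We show that when this support is reciprocal and no battle has a certain outcome, the long-run value is bracketed by a static problem. That problem maximizes a supermodular potential, is a minimum cut for pairwise support, and assigns each objective a critical force ratio in polynomial time. By counterattacking its most recent loss, each player keeps the objectives whose critical ratio it beats by a fixed factor greater than an explicit constant $K$, apart from a long-run average number that does not grow with the campaign. As per-stage attack probabilities become small, $K$ tends to $1$ for one commander. It tends to $\max\{k,(k-1)/(1-\rho)\}$ for $k$ commanders whose reinforcements succeed with probability at most $\rho$, and this constant cannot be lowered. Without reciprocity, it is NP-hard to tell which player will dominate, even with one commander and even when the winner could withstand any prescribed constant force disadvantage.

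*Key words:* campaign analysis; stochastic game; supermodularity; minimum cut; force ratio

## 1. Introduction

### 1.1. Motivation

A planner facing a protracted conflict needs to know which objectives can be held, how to hold them, and how much additional strength would move the line. These questions cannot be answered one axis at a time. A weak position may be tenable because its flanks are secure, and its loss may make those flanks untenable.

McCarthy, Dahan, and White (2024) capture this interdependence in a zero-sum stochastic game. They prove that its value is isotone and use this property to reduce the state and action spaces. The reduced space still has $\prod_x 2|x|$ states, where $x$ ranges over the axes, and their largest solved instance has five axes. They also find intricate equilibrium policies, and they call for faster approximations that can inform strategic investment. We therefore ask: *Can the outcome of a campaign with interdependent axes be predicted, and secured, without solving the stochastic game?*

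### 1.2. Contributions

We give a positive answer for long campaigns with uncertain battles and *reciprocal* support. Reciprocity means that any two objectives on different axes improve each other's balance of attack probabilities by the same factor. Such support may be arbitrarily strong and may link any number of axes.

Our main result (Theorem 1) assigns each player a target set, computable in polynomial time, and a deterministic policy that holds it against every opponent. The long-run number of missing targets has an exponential tail that does not depend on the size of the campaign. The two targets omit only objectives whose *critical force ratio* lies within an explicit factor of the actual ratio. The theorem also quantifies the effects of discounting and of departures from reciprocity.

With one commander and small per-stage attack probabilities, the factor approaches $1$. For pairwise support, one parametric minimum cut then approximates the long-run value as a function of the force ratio (Corollary 1).

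With $k$ commanders and no reinforcement, the factor approaches $k$. We show that this constant, and its counterpart with reinforcement, are exact (Theorem 2). Thus, with small attack probabilities and no reinforcement, three coordinated commanders can in some campaigns overturn any margin below three to one, and can overturn a larger margin in none.

Finally, without reciprocity, no polynomial-time method predicts the winner to within any constant force ratio unless P = NP (Theorem 3).

Section 2 reviews related work and Section 3 describes the model. Section 4 states the results, Section 5 applies them to a campaign with 100 axes, and Section 6 concludes. Proofs are in Appendix A.

## 2. Literature Review

On a single axis, the idea of a line of balanced strength is classical. It appears in Boulding (1962) and in the tipping state of the tug-of-war contest of Konrad and Kovenock (2005). Work with many targets usually restricts their interaction. Slavík and Švígler (2026) allocate forces over independent battlefields. Tan, Chin, and Ling (2026) extend the index of Gittins (1979) to series-parallel attack graphs, against a defender who commits in advance. In the model of McCarthy et al. (2024), both sides adapt, objectives change hands repeatedly, and axes support one another. We know of no earlier polynomial-time guarantee for its long-run value.

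Our policy builds on two earlier ideas. Peres, Schramm, Sheffield, and Wilson (2009) analyze random-turn tug-of-war with a backtracking strategy that undoes the opponent's progress. Drakopoulos, Ozdaglar, and Tsitsiklis (2014) cure an epidemic by following a target path and repairing excursions from it. Our policy backtracks against several simultaneous attackers whose success probabilities depend on the state.

Reciprocity is a detailed-balance condition, as in the logit dynamics of Blume (1993). Those dynamics select the maximizer of a potential as noise vanishes, at a speed governed by barriers similar to ours (Montanari and Saberi 2010). Here the noise need not vanish: an objective may favor one side only slightly. The selection comes instead from the limited number of orders per stage.

The optimization tools are standard. We use monotonicity of supermodular maximizers (Topkis 1978), submodular minimization (Schrijver 2000), and ordinary and parametric minimum cuts (Picard and Ratliff 1975; Gallo, Grigoriadis, and Tarjan 1989). Our contribution is to connect them to the game and to determine the limits of that connection.

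## 3. Problem Description

### 3.1. Campaign Model

We recall the model of McCarthy et al. (2024) in set notation. A set $O$ of $n$ objectives is partitioned into axes, each ordered from Player 1's base to Player 2's base. The axes are divided among $k$ commanders, in the same way for both players. The state is the set $X\subseteq O$ controlled by Player 1. We write $X+o$ and $X-o$ for adding and removing an objective.

A player has an *open line* to an objective if it controls all objectives between its base and that objective. At each stage, every commander may attack one enemy objective or reinforce one friendly objective on its axes, provided the line is open. All orders are simultaneous.

An attack on $o$ succeeds with probability $a_o(X)$ for Player 1 and $b_o(X)$ for Player 2. If the defending Player $i$ reinforces $o$, this probability is multiplied by $1-\rho^i_o(X)$. Different battles are independent.

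**Assumption 1.** The functions $a_o,\rho^1_o$ are nondecreasing in $X$, and $b_o,\rho^2_o$ are nonincreasing in $X$.

**Assumption 2.** For $o\notin X$,
$$a_o(X)\big(1-\rho^2_o(X)\big)+b_o(X+o)\big(1-\rho^1_o(X+o)\big)\le 1 .$$

**Assumption 3.** All attack probabilities lie in $[\alpha,p]$, where $0<\alpha\le p<1$. All reinforcement probabilities are at most $\rho<1$.

The first two assumptions are those of McCarthy et al. The third is additional and excludes certain outcomes. A small $p$ corresponds to stages that are short compared with a battle. The initial state is unrestricted.

Each objective has a loss $\ell_o\ge0$. We write $\ell(S)=\sum_{o\in S}\ell_o$ and $\ell_{\max}=\max_o\ell_o$. Player 1 minimizes, and Player 2 maximizes,
$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\,\ell(O\setminus X_t).$$
The value $v_\gamma(X_0)$ is the same whether or not policies may use history (Shapley 1953). The *long-run value* $v=\lim_{\gamma\to1}v_\gamma$ exists (Bewley and Kohlberg 1976). Our statements about $v$ hold at every initial state.

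To model investment, we introduce a *force ratio* $f>0$. If $f\le1$, we multiply every $a_o$ by $f$. If $f\ge1$, we divide every $b_o$ by $f$. The assumptions persist with the same $p$ and $\rho$. We denote the resulting long-run value by $v^f$.

### 3.2. Reciprocal Support

A *front* is a set consisting of an initial segment, possibly empty, of each axis. Fronts are closed under union and intersection. When $o\notin S$ and both $S$ and $S+o$ are fronts, Player 1's *advantage* at $o$ is
$$R_o(S)=a_o(S)/b_o(S+o).$$
It compares the chance of taking $o$ with the chance of then losing it.

**Definition 1.** A supermodular function $\psi$ on fronts is an *$\eta$-potential* if, for all such $S$ and $o$,
$$|\psi(S+o)-\psi(S)-\log R_o(S)|\le\eta .\tag{1}$$
The campaign is *reciprocal* if it has a $0$-potential.

Every campaign has an $\eta$-potential for some $\eta$. Reciprocity is equivalent to
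$$\frac{R_o(S+o')}{R_o(S)}=\frac{R_{o'}(S+o)}{R_{o'}(S)}$$
whenever $o$ and $o'$ are the next objectives after $S$ on two different axes. Indeed, this identity makes the sum of $\log R$ along a chain of fronts depend only on its endpoints. Assumption 1 then makes that sum supermodular.

The main example is *pairwise support*:
$$a_o(X)=\bar a_o\exp\Big(\sum_{o'\in X}J^1_{oo'}\Big),\qquad b_o(X)=\bar b_o\exp\Big(\sum_{o'\notin X}J^2_{oo'}\Big),$$
where $J^1,J^2$ are nonnegative with zero diagonal. If $J=(J^1+J^2)/2$ is symmetric, then a $0$-potential is
$$\psi(S)=\sum_{o\in S}u_o-\sum_{o\in S,\ o'\notin S}J_{oo'},\qquad u_o=\log\frac{\bar a_o}{\bar b_o}+\sum_{o'}\big(J_{oo'}-J^2_{oo'}\big).\tag{2}$$

## 4. Solution Methodology

### 4.1. Critical Force Ratios

Given an $\eta$-potential $\psi$, let $F(f)$ be the largest front that maximizes
$$\psi(S)+|S|\log f .$$
This front exists and increases with $f$ (Topkis 1978). Hence $F(f)=\{o:f_o\le f\}$ for numbers $f_o$, which we call the *critical force ratios*.

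Given an evaluation oracle for $\psi$, submodular minimization over the lattice of fronts finds $F(f)$ in polynomial time (Schrijver 2000). Finite precision is harmless: rounding $\psi$ to within $\epsilon$ and adding $2\epsilon|S|^2$ gives an $(\eta+4n\epsilon)$-potential.

For (2), the problem is a minimum cut on $n+2$ vertices, with infinite arcs enforcing the order on each axis (Picard and Ratliff 1975). One parametric flow computation gives all the $f_o$ (Gallo et al. 1989).

### 4.2. The Counterattack Policy

We describe the policy for Player 1. Player 2's policy is its mirror image.

> **Algorithm 1 (Counterattack).**
>
> *Input:* a target front $F$ and a list $(o_1,\dots,o_j)$ of distinct elements of $F$. Each $S_i=F\setminus\{o_1,\dots,o_i\}$ must be a front, and $S_j$ must be controlled initially.
>
> *At each stage,* let $S$ be the set of unlisted elements of $F$.
>
> 1. If the list is nonempty, attack its last entry if the enemy controls it, and reinforce that entry otherwise. Give no other order.
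> 2. If any objectives of $S$ are lost during the stage, append them to the list in the order of their commanders.
> 3. Otherwise, delete the last entry if it is controlled at the end of the stage.

Listing all of $F$, with each axis listed backward, is always a valid start. If $F$ is initially controlled, the list may start empty.

Fix $\delta>0$ and define
$$\kappa=\max\Big\{k,\frac{k-1}{1-\rho}\Big\},\qquad K=\kappa\,\frac{(1+p/k)^{k-1}}{(1-p)^k},\qquad \Lambda=Ke^{\eta+\delta},$$
$$B=\frac1{(1-p)^k(1-\rho)(1-e^{-\delta})}.$$
The players' targets are
$$F^1=F(1/\Lambda),\qquad F^2=O\setminus F(\Lambda).$$

The time needed to reach a target depends on a *barrier*. Put $g(S)=\psi(S)-|S|\log\Lambda$. Let $h\ge0$ be an upper bound on $g(S')-g(S_i)$, over the fronts $S_i$ of Player 1's initial list and all fronts $S'\subseteq S_i$. We require the same bound for Player 2. Set $T=Bne^h/\alpha$, or $T=0$ if both lists start empty.

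**Theorem 1.** *Suppose Assumptions 1–3 hold and $\psi$ is an $\eta$-potential. If Player $i$ follows Algorithm 1 with target $F^i$, then for every opposing policy, every $\gamma\in(0,1)$, and every integer $d\ge1$,*
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P\big(\text{Player $i$ lacks at least $d$ objectives of $F^i$ at stage $t$}\big)\le Be^{-\delta d}+(1-\gamma)T.\tag{3}$$
*Consequently,*
$$\ell(F^2)-E\ \le\ v_\gamma(X_0)\ \le\ \ell(O\setminus F^1)+E,\qquad E=\ell_{\max}\frac{1+\log B}{\delta}+(1-\gamma)T\,\ell(O).\tag{4}$$

The first term of $E$ does not depend on the number or length of the axes, or on the strength of reciprocal support. The policies use neither the losses nor the discount factor. Each guarantee therefore remains valid if the players discount differently.

The intuition is that every capture is undone along the step that produced it, so a list receives weight roughly $e^{\psi(S)}$. An enemy with one commander can extend the list in only one direction at a time, however many objectives are exposed. An enemy with $k$ commanders can extend it in $k$ directions.

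The barrier can make $T$ exponential in $n$. However, consider reciprocal campaigns whose axes lie in a row and have bounded length, with support only within an axis or between adjacent axes. For fixed $\alpha,p,\rho,k,\delta$, we then have $T=O(n)$ from every initial state (Appendix A). A horizon of this order is needed in general, because a player gains at most $k$ objectives per stage.

With one commander, $K=1/(1-p)$ and the bounds nearly meet.

**Corollary 1.** *Consider a reciprocal campaign with one commander that satisfies Assumptions 1–3. Let $\Lambda=e^\delta/(1-p)$. For every $f>0$,*
$$\big|v^f-\ell(O\setminus F(f))\big|\le\ell\big(\{o:f/\Lambda<f_o\le f\Lambda\}\big)+\ell_{\max}\frac{1+\log B}{\delta}.\tag{5}$$
*In particular, suppose that losses equal $1$, $p\le1/2$, and $\rho$ is fixed. On any fixed bounded interval of values of $\log f$,*
$$\frac1n\int\big|v^f-|O\setminus F(f)|\big|\;d\log f=O\Big(p+\frac{\log n}{\sqrt n}\Big).$$

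In this regime, the list of critical ratios describes the long-run return on investment. Reinforcement enters only through the logarithm in the error term.

### 4.3. Limits of the Method

The factor $\kappa$ might appear to be the cost of leaving $k-1$ commanders idle. The next result shows that no policy avoids it.

**Theorem 2.** *Fix $k\ge2$, $\rho\in[0,1)$, $p\in(0,1/2]$, and $1<C<\kappa$. For every $N$ there is a reciprocal campaign with $k$ commanders and $O(N)$ objectives that satisfies Assumptions 1–3 and has the following properties. Exactly $N$ objectives have loss $1$, the others have loss $0$, and*
$$F(1/C)=O,\qquad\text{yet}\qquad v\ge N-O(1).$$
*The implied constants do not depend on $N$. Hence Theorem 1 fails if $K$ is replaced by any number smaller than $\kappa$.*

In the construction, each success opens a follow-up attack for every commander, while the defender must undo the successes in sequence.

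We next show that some restriction on support is necessary for efficient prediction.

**Theorem 3.** *Fix rationals $C\ge1$ and $p\in(0,1/2]$. Consider campaigns satisfying Assumptions 1–3 with one commander, unit losses, and $\rho=0$. Suppose that each attack probability depends on at most two other objectives and is given in binary. It is NP-hard to distinguish between the following cases:*

1. *$v^f\ge0.9\,n$ for all $f\in[1/C,C]$;*
2. *$v^f\le0.1\,n$ for all $f\in[1/C,C]$.*

For large reciprocal campaigns and $C>1/(1-p)$, Theorem 1 distinguishes these cases by computing $F(1)$. The hard instances use one-way support, in the product form of the case study of McCarthy et al. Some of their probabilities are exponentially small.

## 5. Case Study

Consider 100 axes of 10 objectives each, arranged around a perimeter and alternating between ridges and valleys. Each side has one commander. Losses equal $1$, and reinforcement probabilities are constants at most $1/2$. An attack probability doubles for each of the two same-depth objectives on adjacent axes that the attacker controls. The unsupported probabilities are as follows.

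| Depth | Terrain | $\bar a_o$ | $\bar b_o$ | $\log_2(\bar a_o/\bar b_o)$ |
|---|---|---|---|---|
| 1–4 | both | 0.05 | 0.025 | 1 |
| 5–7 | ridge | 0.05 | 0.00625 | 3 |
| 5–7 | valley | 0.025 | 0.05 | −1 |
| 8–10 | both | 0.025 | 0.05 | −1 |

The reduced game has $20^{100}$ states, but (2) can be maximized by hand, one depth at a time. In base-2 logarithms, each separated pair of neighbors costs $1$. At $f=1/2$, the four weights become $0,2,-2,-2$.

At depths 5–7, share each weight equally between the two neighboring pairs that contain the objective. Every pair then contributes at most $0$, with equality when both members are included. It follows that $f_o=1/2$ at depths 1–7 and $f_o=2$ at depths 8–10.

Take $p=0.2$ and $e^\delta=1.5$. Then $\Lambda=1.875$, $B=7.5$, and $(1+\log B)/\delta<7.5$. Theorem 1 gives the following bounds.

| Scenario | Long-run number of objectives held by Player 2 |
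|---|---|
| As described | $300\pm7.5$ |
| Support removed for both players | $450\pm7.5$ |
| Force ratio $4$ | at most $7.5$ |
| Force ratio $1/4$ | at least $992.5$ |

Both players benefit from the same support rule, yet it transfers 150 valley objectives to Player 1. If Player 1 initially controls exactly depths 1–7, the first bound holds for every discount factor. With three commanders, $K$ exceeds the margin of $2$, and the theorem does not determine the outcome at $f=1$.

## 6. Conclusion

For reciprocal campaigns with uncertain battles, a static optimization problem identifies what each player can hold in the long run, outside an explicit band of force ratios. As attack probabilities become small, the band closes for one commander and has exact half-width $\log\kappa$, on a logarithmic scale, for several. Without reciprocity, no constant band permits efficient prediction unless P = NP.

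Our results do not determine the outcome inside the band, and we do not know the best dependence on $p$. The bounds can be uninformative for short horizons, large attack probabilities, or strong one-way support. A natural next question is whether prediction inside the band is NP-hard for reciprocal campaigns with several commanders.

## Appendix A. Proofs of Statements

### Proof of Theorem 1

Exchanging the players and reversing the axes preserves the assumptions and replaces $\psi$ by $Y\mapsto\psi(O\setminus Y)$. The set $F^2$ maximizes $\psi(O\setminus Y)-|Y|\log\Lambda$. It therefore suffices to prove (3) for Player 1 and an arbitrary maximizer $F$ of $g$.

Put $\mu=(1-p)^k(1-\rho)$ and $\theta=(1+p/k)^{k-1}$. Then $(1-p)^kK=\kappa\theta$ and $K\ge k\theta\ge k$.

*Step 1: The policy is feasible.* We claim that every $S_i$ remains a front and that $S\subseteq X$ throughout play.

If Player 2 attacks $o\in S$, it controls all later objectives on that axis. Thus $o$ is the last element of $S$ on its axis. Different commanders act on different axes, so the lost objectives can be removed one at a time, leaving a front after each removal. An entry returns to $S$ only when it is controlled. This proves the claim.

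If $o$ is the last entry, then $S+o$ is a front and $S\subseteq X$. Hence Player 1 has an open line to $o$.

*Step 2: A Lyapunov function.* For fronts $S\subseteq F$, let $c(S)=\mathbf 1\{|F\setminus S|\ge d\}$. Starting from $M(\emptyset)=0$, define by induction on $|S|$
$$M(S)=\max_{o\in S:\ S-o\text{ is a front}}b_o(S)\,W(S-o,o),\qquad W(S,o)=\frac{c(S)+KM(S)}{a_o(S)}.$$
Here $W(S,o)$ is defined when $o\notin S$ and $S+o\subseteq F$ is a front. To the list $(o_1,\dots,o_j)$ assign
$$H=\sum_{i=1}^jW(S_i,o_i)\ge0.$$

By (1) and the definition of $\Lambda$,
$$\frac{K\,b_o(S)}{a_o(S-o)}\le e^{\,g(S-o)-g(S)-\delta}.$$
Unroll the recursion along maximizing choices. This produces fronts $S=S^0\supset S^1\supset\dots\supset\emptyset$, each smaller than the last by one element, with
$$c(S)+KM(S)\le\sum_{i\ge0}c(S^i)\,e^{\,g(S^i)-g(S)-\delta i}.$$
For $S=F$, we have $g(S^i)\le g(F)$ and $c(S^i)=\mathbf 1\{i\ge d\}$. For a front of the initial list, we have $g(S^i)-g(S)\le h$. Since $\mu B=1/(1-e^{-\delta})$, it follows that
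$$KM(F)\le\mu Be^{-\delta d},\qquad H_0\le\mu T.\tag{6}$$

*Step 3: Expected increase of $H$.* Condition on the history and on Player 2's current action. Let $\nu\le k$ be the number of its attacks on elements of $S$. Reveal their independent outcomes in the order of the commanders.

Suppose that $S'$ is the unlisted set when the attack on $o$ is revealed. Its success probability $\beta$ is at most $b_o(S')$, by Assumption 1 and $S'\subseteq X$. Its expected contribution to $H$ is therefore
$$\beta\,W(S'-o,o)\le M(S').$$
The definition of $W$ also gives $M(S'-o)\le(p/K)\,W(S'-o,o)$. Hence the expected value of $M$ after this outcome is at most
$$M(S')+\beta\,(p/K)\,W(S'-o,o)\le(1+p/k)\,M(S').$$
By induction, the total expected increase of $H$ from appended entries is at most
$$M(S)\sum_{i=0}^{\nu-1}(1+p/k)^i\le\nu\theta M(S).\tag{7}$$

*Step 4: Expected decrease of $H$.* Suppose that the list is nonempty, with last entry $o$. Let $\pi$ be the probability that Player 1 controls $o$ after the stage.

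If Player 2 gives no order on $o$, then $\pi\ge a_o(S)$. This is always the case when $\nu=k$.

If Player 2 reinforces $o$, then $\pi\ge(1-\rho)a_o(S)$. If Player 2 attacks $o$, then Player 1 reinforces it, and Assumptions 2 and 1 give
$$\pi\ge a_o(X-o)\big(1-\rho^2_o(X-o)\big)\ge(1-\rho)a_o(S).$$
This use of Assumption 2 follows the isotonicity proof of McCarthy et al. (2024).

Independently of the outcome at $o$, no element of $S$ is lost with probability at least $(1-p)^k$. The expected decrease of $H$ from deleting $o$ is thus at least $(1-p)^k\pi W(S,o)$.

If $\nu=k$, this is at least $\mu c(S)+\kappa\theta M(S)$. If $\nu\le k-1$, it is at least $\mu c(S)+(1-\rho)\kappa\theta M(S)$. By the definition of $\kappa$, in both cases it is at least
$$\mu c(S)+\nu\theta M(S).\tag{8}$$

*Step 5: Summation.* By (7) and (8), the drift of $H$ is at most $-\mu c(S)$ when the list is nonempty. When it is empty, $c(S)=0$ and the drift is at most $k\theta M(F)\le KM(F)$. Writing $c_t$ for the value of $c(S)$ at stage $t$, we obtain
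$$\mu\,\mathbb Ec_t\le KM(F)+\mathbb EH_t-\mathbb EH_{t+1}.$$
Since $H$ is bounded and nonnegative, $\sum_t\gamma^t(\mathbb EH_t-\mathbb EH_{t+1})\le H_0$. Multiply the displayed inequality by $(1-\gamma)\gamma^t/\mu$, sum over $t$, and apply (6). Because $F\setminus X\subseteq F\setminus S$, this proves (3).

Let $\ell_{(d)}$ be the $d$-th largest loss. If $m$ targets are missing, their total loss is at most $\sum_{d\le m}\ell_{(d)}$. By (3), its expected discounted average is at most
$$\sum_{d=1}^n\ell_{(d)}\big(\min\{1,Be^{-\delta d}\}+(1-\gamma)T\big)\le\ell_{\max}\int_0^\infty\min\{1,Be^{-\delta x}\}\,dx+(1-\gamma)T\,\ell(O)=E.$$
Applying this bound to each player gives (4). ∎

### The barrier for adjacent-axis support

Let the axes have length at most $\lambda$. One-step increments of $g$ are bounded in absolute value by $G=\log(p/\alpha)+\log\Lambda$. List all of $F$ so that it is rebuilt axis by axis.

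A front $S$ of this list consists of the part $A$ of $F$ on the axes before some axis $x$, together with part of $x$. For a front $S'\subseteq S$, let $A'=S'\cap A$ and $Z=F\setminus A$.

Adding $Z$ to $A$ and to $A'$ in the same order gives identical increments except on $x$. Since $g(A'\cup Z)\le g(F)=g(A\cup Z)$, we get $g(A')-g(A)\le2\lambda G$. Hence $g(S')-g(S)\le4\lambda G$. The same holds for Player 2, so $T=O(n)$. ∎

### Proof of Corollary 1

At force ratio $f$, the function $\psi(S)+|S|\log f$ is a $0$-potential. The targets are therefore $F(f/\Lambda)$ and $O\setminus F(f\Lambda)$. Let $\gamma\to1$ in (4) and use $F(f/\Lambda)\subseteq F(f)\subseteq F(f\Lambda)$ to obtain (5).

Each objective contributes to the first term on the right of (5) on an interval of $\log f$ of length $2\log\Lambda$. Integrate and take $\delta=n^{-1/2}$, for which $\log\Lambda=O(p+n^{-1/2})$ and $\log B=O(\log n)$. ∎

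### A convention for the remaining proofs

We say that a bounded quantity has *average at most $x$* if its expected sum over the first $t$ stages is at most $xt+c$ for all $t$. The constant $c$ may depend on the campaign, but not on the opposing policy. Summation by parts then bounds its discounted average by $x+(1-\gamma)c$. Such bounds therefore pass to the long-run value. We write $Y=O\setminus X$ for the set controlled by Player 2.

### Proof of Theorem 2

*Constants.* Choose $r\in(C/\kappa,1)$. Then
$$c_0=\max\{kr-C,\ (k-1)r-C(1-\rho)\}$$
lies in $(0,k)$. Let $s=(C+3)/c_0$, and choose an integer $D$ with $r^{-D}\ge2(Cs+C+3)$. Put $\xi=1/(2sD)$ and $\zeta=1/(kCsD)<1$. A small constant $\tau>0$ is chosen below.

*Construction.* Take $N$ copies of the following gadget, with every objective on its own axis. The gadget has a *prize* $z$ of loss $1$, assigned to commander 1, and a forest $U$ of *nodes* of loss $0$. There are $k$ nodes at depth 1, one per commander. Each node of depth less than $D$ has $k$ children, one per commander.

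Set $\rho^1=0$ and $\rho^2=\rho$. For a node $u$ and the prize $z$ of its gadget, set
$$a_u=\tau C\,\zeta^{\#\{\text{children of }u\text{ in }Y\}},\qquad b_u=\tau\,r^{\mathbf 1\{z\notin Y\}}\,\zeta^{\mathbf 1\{u\text{ has a parent outside }Y\}},$$
$$a_z=\tau\xi C,\qquad b_z=\tau\xi\,r^{-|Y\cap U|}.$$
Assumption 1 holds. For small $\tau$, all attack probabilities are at most $p\le1/2$, so Assumptions 2 and 3 hold as well.

Let $\omega(Y)$ count the nodes of $Y$ that have a parent outside $Y$. Define
$$\psi(O\setminus Y)=-|Y|\log C+\omega(Y)\log\zeta+\sum_{\text{gadgets with }z\notin Y}|Y\cap U|\log r .$$
Removing any objective $o$ from $Y$ increases this expression by $\log(a_o/b_o)$. The campaign is therefore reciprocal. The terms involving $\zeta$ and $r$ are nonpositive and vanish at $Y=\emptyset$. Hence $O$ maximizes $\psi(S)-|S|\log C$, that is, $F(1/C)=O$.

*Player 2's policy.* Let $m$ be the number of prizes outside $Y$. If $m>0$, consider the gadgets of these prizes. Among them, choose a longest downward path in $Y$ that starts at depth 1. Let $j\in\{0,\dots,D\}$ be its number of nodes. If $m=0$, set $j=0$ and give no orders.

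If $j=D$, Player 2 attacks the prize of the chosen gadget. If $m>0$ and $j<D$, it attacks the $k$ children of the end of the path, or the $k$ nodes at depth 1 when $j=0$. These nodes are outside $Y$ by maximality.

There is one exception. If $1\le j<D$ and the second term attains the maximum in $c_0$, then the commander responsible for the end of the path reinforces it instead of attacking.

*Drift.* Let $H=N-m+\xi sj$, and note that $\xi sj\le1/2$. Suppose $m>0$. When exactly one attack succeeds, its effect is bounded as follows.

| Successful attack | Its success probability | Change in $H$ is at least |
|---|---|---|
| Player 2 extends the path | $\tau r$ each | $\xi s$ |
| Player 2 takes the prize | at least $\tau\xi r^{-D}$ | $1/2$ |
| Player 1 takes the end of the path | at most $\tau C$, or $\tau C(1-\rho)$ if reinforced | $-\xi s$ |
| Player 1 takes another path node | at most $\tau C\zeta$ each | $-\xi sD$ |
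| Player 1 takes a prize | at most $\tau\xi C$ | $-1$ |

Any other capture leaves the chosen path intact and does not decrease $H$. Player 1 makes at most $k$ attacks, at most one of them on a prize.

There are at most $2k$ attacks in all, and $|\Delta H|\le2$. Simultaneous successes therefore change the drift by $O(\tau^2)$, uniformly in $N$ and in the state. Up to this error, the drift is at least
$$\tau\xi\,(c_0s-1-C)=2\tau\xi\quad\text{if }j<D,$$
$$\tau\xi\,(r^{-D}/2-Cs-1-C)\ge2\tau\xi\quad\text{if }j=D.$$
Fix $\tau$, independently of $N$, so that the drift is at least $\tau\xi$ whenever $m>0$.

Let $Z=N+1-H$. Then $Z\ge m$, and $Z=1$ when $m=0$. In every state,
$$\mathbb E\big[Z_{t+1}^2-Z_t^2\mid\text{history}\big]\le-2\tau\xi\,m_t+8.$$
Summing over $t$ shows that $m$ has average at most $4/(\tau\xi)$. Thus $v\ge N-4/(\tau\xi)$.

Finally, suppose Theorem 1 held with some $K'<\kappa$ in place of $K$. Choose $\delta>0$ and $C>1$ with $K'e^\delta\le C<\kappa$. Then $F^1=O$ in these campaigns, and (4) would bound $v$ independently of $N$, a contradiction. ∎

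### Proof of Theorem 3

We reduce from Vertex Cover, which is NP-complete (Karp 1972). An instance consists of a graph with vertex set $V$ and edges $e_1,\dots,e_m$, where $m\ge1$, and an integer $1\le w\le|V|$. The question is whether a cover of size at most $w$ exists. Put
$$L=|V|+m,\qquad q=\frac p3,\qquad c=\frac q{2C},\qquad Q=Lc^{-L},\qquad\varepsilon=\frac{c}{60\,C\,Q^{w+1}}.$$

*Construction.* The objectives are the vertices, the edges, and $19L$ prizes, so $n=20L$. Each vertex and each prize is its own axis. The edges form one axis, with $e_1$ next to Player 2's base and $e_m$ next to Player 1's base. The attack probabilities are as follows.

| Objective | $a_o$ | $b_o$ |
|---|---|---|
| vertex | $q$ | $\varepsilon^2$ |
| edge | $q$ | $1-(1-\varepsilon^2)(1-q)^{\#\{\text{its endpoints in }Y\}}$ |
| prize | $\varepsilon^{2w+1}$ | $1-(1-\varepsilon^{2w+2})(1-q)^{\mathbf 1\{e_m\in Y\}}$ |

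These numbers are at most $p$, have polynomially many bits, and satisfy Assumptions 1–3. At a force ratio in $[1/C,C]$, each probability lies between $1/C$ times its listed value and that value. Every attack fails with probability at least $1/2$. The numbers of prize captures made by the two players never differ by more than $19L$.

*Case 1: A cover of size at most $w$ exists.* Player 2 attacks a missing vertex of this cover if there is one. Otherwise it attacks the first missing edge, and if no edge is missing, a missing prize.

Start from any stage at which a prize is outside $Y$. With probability at least $\varepsilon^{2w}c^{L+1}$, Player 2 succeeds and Player 1 fails at every stage until Player 2 takes a prize. This takes at most $L+1$ stages, so each capture is counted for at most $L+1$ starting stages.

Player 1's prize captures have average at most $\varepsilon^{2w+1}$, and hence so do Player 2's. The indicator that some prize is outside $Y$ therefore has average at most
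$$\frac{(L+1)\,\varepsilon^{2w+1}}{\varepsilon^{2w}c^{L+1}}\le\frac{2Q\varepsilon}{c}\le\frac1{30}.$$
Thus $v^f\ge\frac{29}{30}\cdot19L\ge0.9\,n$.

*Case 2: Every cover has more than $w$ vertices.* Call a state *clean* if $Y$ contains no vertex or edge. In an unclean state, Player 1 attacks a vertex or edge of $Y$ to which it has an open line; one always exists. In a clean state, it attacks a prize of $Y$ if there is one.

An *excursion* is a maximal run of unclean stages. From any unclean state, play becomes clean within $L$ stages with probability at least $c^L$. The expected remaining length of an excursion is thus always at most $Q$. In particular, an initial excursion does not affect averages.

Call a capture by Player 2 *lucky* if it takes a vertex, or an edge with no endpoint in $Y$. At each stage, a lucky capture has probability at most $\varepsilon^2$. An excursion that follows a clean stage begins with a lucky capture. From any point within it, another occurs before it ends with probability at most $Q\varepsilon^2$.

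Suppose that $e_m\in Y$ during such an excursion. By the open-line rule, Player 2 has captured every edge since the last clean stage. Take the vertices captured in this period, together with one endpoint of each edge captured by luck. They form a vertex cover, so there have been at least $w+1$ lucky captures.

Each clean stage therefore starts an excursion with probability at most $\varepsilon^2$, and one that reaches $e_m$ with probability at most $\varepsilon^2(Q\varepsilon^2)^w$. It follows that the indicator of an unclean state has average at most $Q\varepsilon^2$. Likewise, the indicator of $e_m\in Y$ has average at most $(Q\varepsilon^2)^{w+1}$.

Player 2's prize captures consequently have average at most
$$(Q\varepsilon^2)^{w+1}+\varepsilon^{2w+2}\le2(Q\varepsilon^2)^{w+1},$$
and so do Player 1's. At a clean stage with $Y\ne\emptyset$, Player 1 captures a prize with probability at least $\varepsilon^{2w+1}/C$. The indicator of $Y\ne\emptyset$ thus has average at most
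$$Q\varepsilon^2+2CQ^{w+1}\varepsilon\le3CQ^{w+1}\varepsilon<0.1 .$$
Hence $v^f\le0.1\,n$. ∎
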